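\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\bethe}{bethe}
\DeclareMathOperator{\sink}{sinkhorn}
\DeclareMathOperator{\ssink}{scaledsinkhorn}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Bethe and Sinkhorn Bounds\\ for Matrices of Low Non-negative Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Charikar, Shiragur and Sidford (2020) proved that the scaled Sinkhorn and Bethe permanents of an $N\times N$ matrix of non-negative rank at most $k$ are within a factor $\exp(O(k\log(N/k)))$ of its permanent. We give a short proof of this theorem. The rank enters in only two steps: the AM--GM inequality handles matrices with $k$ distinct columns, and linearity of the permanent in each column extends the bound, with no loss, to non-negative rank $k$.

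The proof gives the exact worst-case factor for the scaled Sinkhorn permanent, which is at most $(1+8N/k)^{k/2}$. This factor also follows from a theorem of Lavi (2026), proved by induction and convex geometry. Our contribution is the simpler argument.
\end{abstract}

\section{Introduction}

The permanent of a non-negative matrix is hard to compute, and in applications it is often replaced by the value of a convex program, such as the Sinkhorn or the Bethe permanent. One such application is profile maximum likelihood (PML). The probability that $n$ samples from a distribution have a given multiset of frequencies is proportional to the permanent of a matrix with only $O(\sqrt n)$ distinct columns.

On general $N\times N$ matrices both approximations can be off by a factor exponential in $N$. The main theorem of Anari, Charikar, Shiragur and Sidford \cite[Theorem 3.1]{ACSS20} replaces $N$ in the exponent by $k\log(N/k)$, where $k$ is the non-negative rank. Its proof treats matrices with $k$ distinct columns first, and then reaches non-negative rank $k$ through several pages of entropy calculations.

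In this note we show that the first step follows from the AM--GM inequality and the second from multilinearity. We prove both inequalities of the theorem, allowing zero entries. We do not revisit the PML rounding algorithm of \cite{ACSS20}, which is a separate result.

\paragraph{Organization of the paper:} Section~\ref{sec:prelims} contains the definitions and two classical facts that do not involve rank. Section~\ref{sec:results} states the results and discusses earlier proofs. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:tight} shows that its constant is attained. Appendix~\ref{sec:appendix} recalls a proof of the classical lower bound on the permanent.

\subsection{Overview of Techniques}

The Sinkhorn permanent is a maximum over doubly stochastic matrices, and \cite{ACSS20} bound it from below by constructing a good such matrix. We use its dual form, an infimum over row scalings of the product of the column sums. Row scaling preserves non-negative rank, so it suffices to prove
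\[
\perm(A)\le \Gamma\cdot(\text{product of the column sums of }A)
\]
for all $A$ of non-negative rank at most $k$, with $\Gamma$ close to $e^{-N}$.

\emph{Both sides of this inequality are linear in each column.} It therefore suffices to check it when every column is one of $k$ probability vectors. The row sums then average to $1$, so their product is at most $1$. The expansion of that product contains a large multiple of the permanent, and this gives the bound.

\section{Preliminaries}\label{sec:prelims}

Write $[N]=\{1,\dots,N\}$. Throughout, $A$ is an $N\times N$ matrix with non-negative entries, $1\le k\le N$, and $\perm(A)=\sum_\sigma\prod_i A_{i,\sigma(i)}$, summed over the permutations of $[N]$. The matrix $A$ has \emph{non-negative rank at most $k$} if all its columns are non-negative combinations of the same $k$ non-negative vectors. These may be taken to be probability vectors: rescale the non-zero ones, and replace any zero vector by a probability vector with coefficient $0$.

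For a non-negative matrix $Q$ let
\[
U(A,Q)=\sum_{i,j}Q_{ij}\log\frac{A_{ij}}{Q_{ij}},
\]
where a term is $0$ if $Q_{ij}=0$, and $-\infty$ if $Q_{ij}>0=A_{ij}$. We use the conventions $0\log 0=0$ and $0^0=1$.

\begin{defn}[Sinkhorn and Bethe permanents]
With $Q$ ranging over the doubly stochastic matrices, set
\begin{gather*}
\sink(A)=\max_Q e^{U(A,Q)},\qquad \ssink(A)=e^{-N}\sink(A),\\
\bethe(A)=\max_Q\exp\Big(U(A,Q)+\sum_{i,j}(1-Q_{ij})\log(1-Q_{ij})\Big).
\end{gather*}
\end{defn}

\begin{defn}[Capacity]
The capacity of $A$ is
\[
\capa(A)=\inf_{x\in\R_{>0}^N}\frac{\prod_j\sum_i x_iA_{ij}}{\prod_i x_i}.
\]
\end{defn}

The first classical fact is the duality between capacity and entropy; see \cite[Appendix A]{SV16} for a general form. We derive it from the minimax theorem \cite{Sio58}: if $K$ is a non-empty compact convex subset of a Euclidean space, and $L:K\times\R^N\to\R$ is continuous, concave in its first argument and convex in its second, then $\inf_y\sup_Q L(Q,y)=\sup_Q\inf_y L(Q,y)$.

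\begin{lemma}[Duality]\label{lem:dual}
For every non-negative $A$, $\sink(A)=\capa(A)$.
\end{lemma}

\begin{proof}
If $A$ has a zero column, both sides vanish. Otherwise let $K$ be the set of column-stochastic matrices that vanish wherever $A$ does, and apply the minimax theorem to
\[
L(Q,y)=\sum_{i,j}Q_{ij}\log\frac{e^{y_i}A_{ij}}{Q_{ij}}-\sum_i y_i
=U(A,Q)+\sum_i y_i\Big(\sum_j Q_{ij}-1\Big).
\]
In the first expression, Jensen's inequality bounds the contribution of column $j$ by $\log\sum_i e^{y_i}A_{ij}$, with equality when that column of $Q$ is proportional to $(e^{y_i}A_{ij})_i$. Hence $\inf_y\sup_Q L=\log\capa(A)$. By the second expression, $\inf_y L$ equals $U(A,Q)$ if $Q$ is doubly stochastic and $-\infty$ otherwise. Hence $\sup_Q\inf_y L=\log\sink(A)$.
\end{proof}

The second fact is the weak form of van der Waerden's inequality. It is used only for the lower bound on $\perm(A)$, and Appendix~\ref{sec:appendix} contains a proof.

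\begin{lemma}[\cite{Fri79,Gur08}]\label{lem:lower}
For every non-negative $A$, $e^{-N}\capa(A)\le\perm(A)$.
\end{lemma}

\section{Results}\label{sec:results}

The approximation factor is governed by the constant
\[
\Gamma_{N,k}=\max\Big\{\prod_{t=1}^k\frac{\phi_t!}{\phi_t^{\phi_t}}\ :\ \phi\in\mathbb{Z}_{\ge0}^k,\ \sum_{t=1}^k\phi_t=N\Big\}.
\]

\begin{theorem}[Scaled Sinkhorn approximation at non-negative rank $k$]\label{thm:main}
If $A$ has non-negative rank at most $k$, then
\[
\ssink(A)\le\perm(A)\le e^N\Gamma_{N,k}\cdot\ssink(A).
\]
Moreover, $e^N\Gamma_{N,k}\le(1+8N/k)^{k/2}$.
\end{theorem}

The last quantity is at most $\exp(3k\log(N/k))$ for $k\le N/2$, and it is $\exp(O(k\log(eN/k)))$ for all $k\le N$. This gives \cite[Theorem 3.1]{ACSS20}. When $k$ is close to $N$, the $\log(N/k)$ in that statement has to be read as $\log(eN/k)$, since the ratio for the identity matrix is $e^N$.

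The inequality $(1-q)\log(1-q)\ge-q$ gives $\ssink(A)\le\bethe(A)$. Also, $\bethe(A)\le\perm(A)$ for every non-negative $A$, by a theorem of Gurvits \cite{Gur11} based on Schrijver's inequality \cite{Sch98}. As in \cite{ACSS20}, the Bethe bound follows.

\begin{cor}[Bethe approximation at non-negative rank $k$]
If $A$ has non-negative rank at most $k$, then
\[
\bethe(A)\le\perm(A)\le(1+8N/k)^{k/2}\,\bethe(A).
\]
\end{cor}

The block-diagonal example used in \cite{Lav18,ACSS20} shows that the short proof loses nothing.

\begin{theorem}[Tightness]\label{thm:tight}
For all $1\le k\le N$ there is a matrix $A$ of non-negative rank at most $k$ with $\perm(A)=e^N\Gamma_{N,k}\cdot\ssink(A)>0$.
\end{theorem}

\subsection{Related work}

\paragraph{Permanent approximations:} Friedland \cite{Fri79} proved that a doubly stochastic matrix has permanent at least $e^{-N}$. Linial, Samorodnitsky and Wigderson \cite{LSW00} used matrix scaling to approximate the permanent within $e^N$. The Bethe permanent is always within $2^{N/2}$ of the permanent \cite{AR18}. The capacity method is due to Gurvits \cite{Gur08}.

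\paragraph{Comparison to \cite{ACSS20}:} We keep their plan of treating distinct columns first. They settle that case by a KL-divergence argument. Their Appendix A, credited to an anonymous reviewer, gives a second proof that derives the doubly stochastic case of Lemma~\ref{lem:distinct} below from the Bregman--Minc inequality. For general non-negative rank they take the largest term in an expansion of Barvinok \cite{Bar96}, apply the distinct column bound to both of its factors, multiply the two resulting doubly stochastic matrices, and estimate the entropy of the product. Once Lemma~\ref{lem:dual} is in place, these two stages are replaced by the displays \eqref{eq:amgm} and \eqref{eq:linear}.

\paragraph{Comparison to \cite{Lav26a,Lav26b}:} The closest recent work is that of Lavi. He conjectured \cite{Lav18} and then proved \cite{Lav26a} the inequality of Lemma~\ref{lem:rank} under the weaker hypothesis that the \emph{ordinary} rank is at most $k$. That lemma is thus a special case of his theorem, which together with Lemmas~\ref{lem:dual} and~\ref{lem:lower} also implies Theorem~\ref{thm:main}.

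Lavi's proof is an induction on $N$. Each step finds a row with small entries, using Tverberg's theorem and linear programming duality, expands the permanent along it, and solves an extremal problem for Bernoulli variables. A second inductive proof \cite{Lav26b} obtains the small entries from a vector packing theorem. If the sharp constant is not needed, they can be obtained from the inequality between the trace and the rank of a stochastic matrix, noted in \cite{Lav26a}; the induction and the Bernoulli estimate remain. Our upper bound needs no induction, no row with small entries, and no geometric or spectral input. It does rely on the non-negative factorization, and it does not recover Lavi's theorem for ordinary rank.

\paragraph{Sources of the techniques:} Bounding a coefficient of a polynomial with non-negative coefficients by one of its values, as in \eqref{eq:amgm}, is the easy direction of the capacity method. Checking a multilinear inequality at extreme points is also standard; it is applied to a determinant in \cite[Section 2.3]{Lav26b}. What we add is the observation that these two devices suffice for the upper bound.

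\section{The Sinkhorn permanent at low non-negative rank}\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}. We first bound the permanent of a matrix made of $k$ repeated columns, and then pass to non-negative combinations of them.

\subsection{The distinct column case}

\begin{lemma}\label{lem:distinct}
Let $v_1,\dots,v_k\in\R^N$ be probability vectors. Let $B$ be an $N\times N$ matrix whose columns consist of $\phi_t\ge0$ copies of $v_t$ for each $t\in[k]$, in any order. Then
\[
\perm(B)\le\prod_t\frac{\phi_t!}{\phi_t^{\phi_t}}\le\Gamma_{N,k}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the set of maps $f:[N]\to[k]$ that take each value $t$ exactly $\phi_t$ times, and put $Z=\sum_{f\in F}\prod_i v_{f(i)}(i)$. Label the copies of $v_t$ by $t$. A permutation $\sigma$ determines the map $f\in F$ sending $i$ to the label of column $\sigma(i)$, and each $f\in F$ arises from $\prod_t\phi_t!$ permutations. Hence $\perm(B)=Z\prod_t\phi_t!$.

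The $N$ row sums of $B$ add up to $N$, so by AM--GM their product is at most $1$. Expanding this product and keeping only the terms with $f\in F$ gives
\begin{equation}\label{eq:amgm}
1\ \ge\ \prod_i\sum_t\phi_t\,v_t(i)\ =\sum_{f:[N]\to[k]}\ \prod_i\phi_{f(i)}\,v_{f(i)}(i)\ \ge\ Z\prod_t\phi_t^{\phi_t}.
\end{equation}
This is the required bound on $Z$.
\end{proof}

\subsection{Extension to low non-negative rank}

\begin{lemma}\label{lem:rank}
If $A$ has non-negative rank at most $k$, then $\perm(A)\le\Gamma_{N,k}\prod_j\sum_iA_{ij}$.
\end{lemma}

\begin{proof}
Write column $j$ of $A$ as $\sum_t w_{t,j}v_t$, where $w_{t,j}\ge0$ and $v_1,\dots,v_k$ are probability vectors. By linearity of the permanent in each column and Lemma~\ref{lem:distinct},
\begin{equation}\label{eq:linear}
\perm(A)=\sum_{g:[N]\to[k]}\Big(\prod_j w_{g(j),j}\Big)\perm\big[v_{g(1)}\,|\cdots|\,v_{g(N)}\big]\ \le\ \Gamma_{N,k}\prod_j\sum_t w_{t,j}.
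\end{equation}
Since each $v_t$ sums to $1$, we have $\sum_t w_{t,j}=\sum_iA_{ij}$.
\end{proof}

The main theorem now follows by scaling the rows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $x\in\R_{>0}^N$, the matrix $\diag(x)A$ has non-negative rank at most $k$. Lemma~\ref{lem:rank} applied to it reads
\[
\perm(A)\prod_i x_i\le\Gamma_{N,k}\prod_j\sum_i x_iA_{ij}.
\]
Thus $\perm(A)\le\Gamma_{N,k}\capa(A)$, while $\perm(A)\ge e^{-N}\capa(A)$ by Lemma~\ref{lem:lower}. These are the two claimed inequalities, because $\capa(A)=e^N\ssink(A)$ by Lemma~\ref{lem:dual}.

It remains to estimate the constant. Stirling's bound $a!\le e\sqrt a\,(a/e)^a$ for $a\ge1$ shows that $e^a a!/a^a\le\sqrt{1+8a}$ for every integer $a\ge0$. For $\phi$ attaining $\Gamma_{N,k}$, AM--GM then gives
\[
e^N\Gamma_{N,k}\le\prod_{t=1}^k\sqrt{1+8\phi_t}\le(1+8N/k)^{k/2}.\qedhere
\]
\end{proof}

\section{Tightness of the scaled Sinkhorn approximation}\label{sec:tight}

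\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\phi$ attain $\Gamma_{N,k}$. Let $A$ be block diagonal, with one $\phi_t\times\phi_t$ block of entries $1/\phi_t$ for each non-zero $\phi_t$. Then $A$ has non-negative rank at most $k$, and $\perm(A)=\Gamma_{N,k}$. Since $A$ is doubly stochastic, the choice $Q=A$ gives $\sink(A)\ge1$, and the choice $x=(1,\dots,1)$ gives $\capa(A)\le1$. By Lemma~\ref{lem:dual}, $\ssink(A)=e^{-N}$.
\end{proof}

\appendix
\section{Proof of the classical lower bound}\label{sec:appendix}

In \cite{ACSS20} the lower bound on $\perm(A)$ is deduced from the cited inequality $\bethe(A)\le\perm(A)$. To make Theorem~\ref{thm:main} independent of that result, we reproduce the argument of Gurvits \cite{Gur08}.

Call a polynomial \emph{stable} if it is identically zero, or is non-zero whenever all its variables have positive imaginary part. Stability is preserved by differentiating in a variable and by fixing a variable at a real value. These are standard consequences of the Gauss--Lucas and Hurwitz theorems \cite[Lemma 2.4]{Wag11}.

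\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $p_N(x)=\prod_j\sum_i x_iA_{ij}$, which is stable because each factor is. For $m=N,\dots,1$ put $p_{m-1}=(\partial p_m/\partial x_m)|_{x_m=0}$. Each $p_m$ is a stable polynomial in $x_1,\dots,x_m$ with non-negative coefficients. Let $\kappa_m=\inf_{x>0}p_m(x)/(x_1\cdots x_m)$, so that $\kappa_N=\capa(A)$ and $\kappa_0=p_0=\perm(A)$. It suffices to show that $\kappa_m\le e\,\kappa_{m-1}$.

Fix $x_1,\dots,x_{m-1}>0$ and put $h(s)=p_m(x_1,\dots,x_{m-1},s)$. We claim that
\[
\inf_{s>0}h(s)/s\le e\,h'(0).
\]
If $h(0)=0$, let $s\to0$. Otherwise $h$ is a non-zero stable polynomial with non-negative coefficients, so all its roots are real and negative. Then $h(s)=h(0)\prod_l(1+\lambda_ls)\le h(0)e^{\lambda s}$ for $s>0$, where $\lambda_l>0$ and $\lambda=\sum_l\lambda_l=h'(0)/h(0)$. The claim follows because $\inf_{s>0}e^{\lambda s}/s=e\lambda$ for every $\lambda\ge0$.

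The claim gives $\kappa_m\,x_1\cdots x_{m-1}\le e\,p_{m-1}(x_1,\dots,x_{m-1})$. Dividing by $x_1\cdots x_{m-1}$ and taking the infimum completes the proof.
\end{proof}

\end{document}
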